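# The Wild Bootstrap with Pairwise Independent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wild bootstrap of Dietrich, Dobler and de Gunst (2023) is formulated with pairwise independent multiplier processes. Taken literally, this condition supports neither the martingale argument nor the central limit theorem. We determine what the bootstrap does under it.

The first result needs no model. Consider exchangeable data, a square integrable statistic that is symmetric in the individuals, and arbitrarily dependent multipliers with at most $q$ distinct entries. Shuffling the multipliers changes the bootstrap expectation, in mean square, by at most $(q+1)\kappa$ times the mean variance of the shuffled bootstrap. Here $\kappa$ is the largest eigenvalue of an explicit $n\times n$ matrix. Pairwise independent multipliers with a fixed marginal distribution are always asymptotically equivalent to their shuffled version if and only if that distribution is discrete.

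The second result concerns regular counting process-based statistics, i.i.d. data and any fixed multiplier distribution with mean zero and variance one. Here only the sums of the multipliers matter. In Cox and censoring-complete Fine–Gray models, the bootstrap is always consistent for the regression coefficient. It is consistent for the cumulative incidence function exactly when the standardized sum is asymptotically standard normal. A symmetric 95% Nelson–Aalen interval from right-censored data has worst-case limiting coverage 75.5%. In these models, one additional normal variable per replicate restores consistency.

## 1 Introduction

Confidence bands for survival and cumulative incidence curves are commonly calibrated by attaching a random multiplier to each observed event. Since the analyst chooses the multipliers, it is important to know which features of their distribution affect the result.

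The role of the marginal distribution is well understood. Lin, Wei and Ying (1993) and Lin (1997) used normal multipliers, Beyersmann et al. (2013) and Bluhmki et al. (2019) allowed general distributions, and Dobler et al. (2017) allowed data-dependent ones. In all these papers the multipliers are independent given the data. Dependent weights are covered when they are exchangeable; see Præstgaard and Wellner (1993) and, for time-to-event data, Dobler and Pauly (2014) and Lin et al. (2026).

Dietrich, Dobler and de Gunst (2023), henceforth DDG, unified many applications by showing that the resampled process is a martingale. Their Section I.3 asks that the multiplier processes of different individuals be *pairwise* independent. Their proof uses mutual independence, which is evidently intended, and nothing below affects their results under that reading. The weaker condition is nevertheless a natural one. A randomly signed row of a Hadamard matrix satisfies it, and such rows appear in balanced repeated replication (McCarthy, 1969) and in the original proposal of Wu (1986). On the other hand, the central limit theorem fails under pairwise independence (Janson, 1988), and even under independence of any fixed order (Pruss, 1998). We therefore ask what the wild bootstrap estimates when its multipliers are only pairwise independent.

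Our answer uses the exchangeability of the data in place of the missing independence. It has two parts.

1. For discrete multipliers, the dependence matters asymptotically only through the distribution of their histogram. This holds for every bounded symmetric statistic, with no smoothness, dimension restriction or limit theorem. For multipliers that are not discrete it is false.
2. For the statistics of DDG and any multiplier distribution with unit variance, the dependence matters only through one sum of multipliers for each jump number. This gives a necessary and sufficient condition for consistency, and a correction when the condition fails.

The second part is related to the fact that most projections of a high-dimensional distribution are nearly normal (Diaconis and Freedman, 1984; Dümbgen and Del Conte-Zerial, 2013). From that literature and Hoeffding (1952) we borrow the comparison of two independent replicates. Those results concern linear statistics, as does the theorem of Bazzi (2015) on weights in random cosets of codes. For general functions, the closest work we know is the variance calculus for incomplete U-statistics (Lee, 1982) and the eigenvalue bounds of Amireddy et al. (2025), which in our terms treat nearly orthogonal pairs of balanced multiplier vectors.

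The first part rests on an inequality that holds for arbitrary joint distributions. It bounds the second eigenvalue of a card shuffle by a multiple of that of a single card. In this it resembles Aldous' spectral gap conjecture, proved by Caputo et al. (2010), and Caputo's version for block shuffles (see Bristiel and Caputo, 2024). There one block is shuffled at a time, whereas here all blocks of a partition are shuffled at once.

Section 2 fixes the notation. Sections 3 and 4 contain the two parts of the answer, Section 5 applies the second to standard models, and Section 6 is a discussion. The proofs are collected in Appendix A.

## 2 General Set-Up and Notation

Let $\mathbf O=(O_1,\dots,O_n)$ be the data of $n\ge2$ individuals. We assume throughout that $\mathbf O$ is exchangeable. The multipliers $\mathbf G=(G_1,\dots,G_n)$ are independent of $\mathbf O$, and their joint distribution may change with $n$. For a permutation $\sigma$ we write $\mathbf g_\sigma=(g_{\sigma(1)},\dots,g_{\sigma(n)})$, and for a vector $\mathbf x$ we write $\mathbf x^{\otimes2}=\mathbf x\mathbf x^\top$.

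A real measurable statistic $f$ is *symmetric* if $f(\mathbf o_\sigma,\mathbf g_\sigma)=f(\mathbf o,\mathbf g)$ for all $\sigma$. This says only that the numbering of the individuals is irrelevant. A typical example is the indicator that a resampled test statistic exceeds the observed one.

Let $\pi$ be a uniform random permutation, independent of everything else, and put
$$\mathbb E^*f=\mathbb E(f(\mathbf O,\mathbf G)\mid\mathbf O),\qquad \mathbb E^\circ f=\mathbb E(f(\mathbf O,\mathbf G_\pi)\mid\mathbf O).$$
We call the second scheme the *shuffled bootstrap* and denote its conditional variance by $\operatorname{Var}^\circ f$. It depends on the distribution of $\mathbf G$ only through that of its order statistics.

The *blocks* of $\mathbf g$ are its nonempty level sets $\{i:g_i=v\}$, and $\#\mathbf g$ is their number. Let $\mathbf H=\mathbf I-n^{-1}\mathbf 1\mathbf 1^\top$ be the centering matrix, and let $\mathbf 1_b$ be the indicator vector of a block $b$. Then
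$$\mathbf M(\mathbf g)=\sum_{b}|b|^{-1}(\mathbf H\mathbf 1_b)^{\otimes2}\tag{1}$$
is the orthogonal projection onto the centered vectors that are constant on blocks. We define
$$\kappa=\text{largest eigenvalue of }\mathbb E\,\mathbf M(\mathbf G).$$

For $n=2^m$ we will use the *Hadamard multipliers* $G_i=\epsilon(-1)^{\mathbf u^\top\mathbf i}$. Here the individuals are indexed by $\mathbf i\in\{0,1\}^m$, the vector $\mathbf u$ is uniform on $\{0,1\}^m$, and $\epsilon$ is an independent random sign. These multipliers are pairwise independent random signs, and their sum is zero with probability $1-1/n$.

## 3 A Finite-Sample Comparison Result for Symmetric Statistics

The number $\kappa$ is defined through block averages alone. Our first theorem shows that it controls all symmetric statistics.

**Theorem 3.1.** *Let $\mathbf G$ have any joint distribution and let $q\in\mathbb N$. For every symmetric $f$ with $\mathbb Ef^2<\infty$,*
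$$\mathbb E(\mathbb E^*f-\mathbb E^\circ f)^2\le\max\{(q+1)\kappa,\ \mathbb P(\#\mathbf G>q)\}\ \mathbb E\operatorname{Var}^\circ f.$$

*Proof.* See Appendix A.1. ∎

When the number of values is bounded, the resulting condition is also necessary.

**Corollary 3.2.** *Suppose that $\#\mathbf G\le q$ for all $n$. Then $\kappa\to0$ if and only if $\mathbb E(\mathbb E^*f_n-\mathbb E^\circ f_n)^2\to0$ for all exchangeable data and all symmetric $f_n$ with $\sup_n\mathbb Ef_n^2<\infty$.*

*Proof.* See Appendix A.1. ∎

**Remark 3.3.** Theorem 3.1 applies to a fixed table of replicate weights, with $\mathbf G$ uniform on its rows. The value of $\kappa$ can then be computed before any statistic is chosen. For $B$ orthogonal sign vectors with zero sums, $\kappa=1/B$. For every symmetric statistic, the mean squared error of this table is therefore at most three times that of $B$ independent draws from the shuffled bootstrap.

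We now turn to pairwise independence.

**Theorem 3.4.** *Let $\nu$ be a distribution on $\mathbb R$, and consider pairwise independent multipliers with marginal distribution $\nu$.*

*(i) If $\nu$ is supported on $q$ atoms, then for every symmetric $f$ with $\mathbb Ef^2<\infty$,*
$$\mathbb E(\mathbb E^*f-\mathbb E^\circ f)^2\le\delta_n\,\mathbb E\operatorname{Var}^\circ f,\tag{2}$$
*where $\delta_n=4(q+1)n^{-1}\sum_v\nu\{v\}^{-1}$.*

*(ii) If $\nu$ is discrete, then (2) holds with a sequence $\delta_n\to0$ that depends only on $\nu$.*

*(iii) If $\nu$ is not discrete, then there are such multipliers, i.i.d. data and symmetric indicators $f_n$ for which $|\mathbb E^*f_n-\mathbb E^\circ f_n|$ converges in probability to a positive constant.*

*Proof.* See Appendix A.1. ∎

Thus centered Poisson multipliers have a robustness property that normal and exponential multipliers lack. Next, let $\mathbb E^{\rm ind}$ denote the bootstrap expectation under i.i.d. multipliers from $\nu$.

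**Corollary 3.5.** *Let the multipliers be pairwise independent with a fixed discrete marginal distribution $\nu$. The following are equivalent.*

*(a) $\mathbb E^*f_n-\mathbb E^{\rm ind}f_n\to0$ in probability for all exchangeable data and all symmetric $f_n$ with values in $[0,1]$.*

*(b) The total variation distance between the distribution of the order statistics of $\mathbf G$ and that for an i.i.d. sample from $\nu$ tends to zero.*

*Proof.* See Appendix A.1. ∎

**Remark 3.6.** Condition (b) allows very strong dependence. For prime $n$, sort an i.i.d. sample from $\nu$ and give individual $i$ the value in position $ai+c$ modulo $n$, where $(a,c)$ is uniform subject to $a\ne0$. Any two individuals receive a uniform pair of distinct positions. The multipliers are therefore pairwise independent, and the distance in (b) is zero. For random signs, $\mathbf G$ takes fewer than $n^3$ of the $2^n$ possible values.

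**Remark 3.7.** The order $1/n$ in Theorem 3.4(i) cannot be improved, even if any $n-2$ multipliers are independent. Let $n\ge4$, and take random signs conditioned on $G_2\cdots G_n=1$. Let the $O_i$ be independent random signs, and put $f=n^{-1/2}(\prod_iG_i)\sum_iG_iO_i$. Then $\mathbb Ef^2=1$ and $\mathbb E^*f-\mathbb E^\circ f=n^{-1/2}(O_1-\bar O)$, whose second moment is $(n-1)/n^2$.

## 4 A Weak Convergence Result for Counting Process-Based Statistics

Now let $O_i$ determine a counting process $N_i$ on $\mathcal T=[0,\tau]$. Its $j$-th jump occurs at $T_{ij}$ and receives the multiplier $G_{ij}$. We set $T_{ij}=\infty$ if $N_i(\tau)<j$.

DDG study estimators $\mathbf X_n(t)=n^{-1}\sum_i\int_0^t\mathbf k_{n,i}(u,\hat{\boldsymbol\beta}_n)\,dN_i(u)$ of a function $\mathbf X$, where $\hat{\boldsymbol\beta}_n$ has an asymptotic martingale representation with integrands $\mathbf g_{n,i}$. Let $\hat{\mathbf h}_{n,i}(t)$ stack $\mathbf k_{n,i}(t,\hat{\boldsymbol\beta}_n)$ and $\mathbf g_{n,i}(t,\hat{\boldsymbol\beta}_n)$, and mark the two parts of any stacked vector by subscripts $k$ and $g$. Up to a Taylor remainder, their bootstrap version of $\sqrt n(\mathbf X_n-\mathbf X)$ is
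$$\mathbf W_n^*(t)=\mathbf D^*_{n,k}(t)+\mathbf B_n^*(t)\mathbf C_n^*\mathbf D^*_{n,g}(\tau),\tag{3}$$
where $\mathbf B_n^*$ and $\mathbf C_n^*$ are matrices computed from the data and the multipliers, and
$$\mathbf D_n^*(t)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{j\ge1}G_{ij}\,\hat{\mathbf h}_{n,i}(T_{ij})\,1\{T_{ij}\le t\}.$$

**Assumption 4.1.**

(i) The $O_i$ are i.i.d., and $t\mapsto\mathbb EN_1(t)$ is continuous. The probabilities $\omega_j=\mathbb P(N_1(\tau)\ge j)$ satisfy $\sum_j\sqrt{\omega_j}<\infty$.

(ii) Permuting the individuals permutes the $\hat{\mathbf h}_{n,i}$ accordingly. Moreover, $\sup_{i,t}\|\hat{\mathbf h}_{n,i}(t)-\tilde{\mathbf h}_i(t)\|\to0$ in probability, where $\tilde{\mathbf h}_i(t)=\tilde{\mathbf h}(t,O_i)$ is predictable and uniformly bounded.

(iii) The sequences $(G_{ij})_{j\ge1}$, $i=1,\dots,n$, are pairwise independent, and the whole array is independent of the data. Each sequence is i.i.d. from a fixed distribution with mean zero and variance one.

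The summability in (i) holds if $N_1(\tau)$ has a moment of order greater than two.

**Assumption 4.2.** In probability, $\mathbf B_n^*\to\mathbf B$ uniformly on $\mathcal T$ and $\mathbf C_n^*\to\mathbf C$. The limits are deterministic and $\mathbf B$ is continuous.

The next lemma shows that the matrices used by DDG still satisfy this assumption. They take $\hat{\mathbf K}_{n,i}$ to be the Jacobian of $\mathbf k_{n,i}$ at $\hat{\boldsymbol\beta}_n$, and they obtain $\mathbf C_n^*$ by inverting the $g$-block of the second average below.

**Lemma 4.3.** *Let Assumption 4.1 hold, and let $\hat{\mathbf K}_{n,i}$ and $\tilde{\mathbf K}_i$ satisfy the conditions in its part (ii). Then, in probability and uniformly in $t$,*
$$\frac1n\sum_{i,j}(G_{ij}+1)\hat{\mathbf K}_{n,i}(T_{ij})1\{T_{ij}\le t\}\to\mathbb E\int_0^t\tilde{\mathbf K}_1\,dN_1,$$
$$\frac1n\sum_{i,j}G_{ij}^2\,\hat{\mathbf h}_{n,i}(T_{ij})^{\otimes2}1\{T_{ij}\le\tau\}\to\mathbb E\int_0^\tau\tilde{\mathbf h}_1^{\otimes2}\,dN_1.$$

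*Proof.* See Appendix A.2. ∎

Let $\mathbf D$ be the continuous centered Gaussian martingale with variance function $\mathbb E\int_0^t\tilde{\mathbf h}_1^{\otimes2}dN_1$. Put
$$\Psi(\mathbf x)(t)=\mathbf x_k(t)+\mathbf B(t)\mathbf C\mathbf x_g(\tau),\qquad\mathbf W=\Psi(\mathbf D).$$
The process $\mathbf W$ is the weak limit of $\sqrt n(\mathbf X_n-\mathbf X)$ in Theorem I.2.6 of DDG. We call the bootstrap *consistent* if $d[\mathcal L(\mathbf W_n^*\mid\mathbf O),\mathcal L(\mathbf W)]\to0$ in probability, where $d$ is the Prohorov distance on the product Skorohod space.

Finally, define
$$\zeta_{nj}=\frac1{\sqrt n}\sum_{i=1}^nG_{ij},\qquad\mathbf m_j(t)=\mathbb E\big(\tilde{\mathbf h}_1(T_{1j})1\{T_{1j}\le t\}\big),\qquad\boldsymbol\mu_j=\Psi(\mathbf m_j).$$
Let $\eta_1,\eta_2,\dots$ be i.i.d. standard normal variables, independent of everything else.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold.*

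*(i) There is a continuous centered Gaussian process $\mathbf W^0$ with covariance function $\mathbb E\,\mathbf W(s)\mathbf W(t)^\top-\sum_j\boldsymbol\mu_j(s)\boldsymbol\mu_j(t)^\top$. If it is taken independent of the multipliers, then*
$$d\Big[\mathcal L(\mathbf W_n^*\mid\mathbf O),\ \mathcal L\Big(\mathbf W^0+\sum_j\zeta_{nj}\boldsymbol\mu_j\Big)\Big]\to0\quad\text{in probability}.$$

*(ii) The bootstrap is consistent if and only if $\sum_j\zeta_{nj}\boldsymbol\mu_j$ converges in law to $\sum_j\eta_j\boldsymbol\mu_j$. If each $N_i$ jumps at most once, this means that $\boldsymbol\mu_1\equiv0$ or that $\zeta_{n1}$ is asymptotically standard normal.*

*(iii) If $G_{ij}$ is replaced in $\mathbf D_n^*$ by $G_{ij}+n^{-1/2}(\eta_j-\zeta_{nj})$, then the bootstrap is consistent.*

*Proof.* See Appendix A.2. ∎

The functions $\boldsymbol\mu_j$ appear because the multipliers act on the increments $dN_i$, which are not centered.

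## 5 Examples

In the following examples each individual has at most one event. The multipliers satisfy Assumption 4.1(iii), and we write $\zeta_n=\zeta_{n1}$.

**Example 5.1** (Cox and censoring-complete Fine–Gray models). Let $N_i$ have intensity $Y_i(t)\exp(\mathbf Z_i^\top\boldsymbol\beta_0)\,dA_0(t)$. We assume i.i.d. data, bounded time-constant covariates and the usual regularity conditions, as in Assumption II.2.2 of DDG. In particular, $s^{(0)}(t)=\mathbb E\,Y_1(t)\exp(\mathbf Z_1^\top\boldsymbol\beta_0)$ is bounded away from zero and the information matrix is positive definite.

By Lemma II.2.3 of DDG, Assumption 4.1(ii) holds with $\tilde k=1/s^{(0)}$ and $\tilde{\mathbf g}_i=\mathbf Z_i-\mathbf e$, where $\mathbf e(t)=\mathbb E(\mathbf Z_1Y_1(t)\exp(\mathbf Z_1^\top\boldsymbol\beta_0))/s^{(0)}(t)$. Lemma 4.3 gives Assumption 4.2. Replacing $N_1$ by its compensator, we find
$$m_{1,k}=A_0,\qquad\mathbf m_{1,g}\equiv0.$$

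For the regression coefficient, $\sqrt n(\hat{\boldsymbol\beta}_n^*-\hat{\boldsymbol\beta}_n)=\mathbf C_n^*\mathbf D_{n,g}^*(\tau)$. This is (3) with $\mathbf k=0$ and $\mathbf B_n^*=\mathbf I$, so $\boldsymbol\mu_1=0$. Hence *the bootstrap for the regression coefficient is consistent for all such multipliers*.

For the Breslow estimator $\hat A_n$, the Taylor remainder is of order $\sqrt n\|\hat{\boldsymbol\beta}_n^*-\hat{\boldsymbol\beta}_n\|^2\,n^{-1}\sum_i(|G_{i1}|+1)=o_p(1)$, and $\mu_1=A_0\not\equiv0$. For the cumulative incidence function $F_1(t\mid\mathbf z)=1-\exp(-e^{\mathbf z^\top\boldsymbol\beta_0}A_0(t))$, the delta method gives (3) with $\mathbf B_n^*+A_0\mathbf z^\top$ in place of $\mathbf B_n^*$, multiplied by a positive continuous function. Hence *the bootstrap for $A_0$, and that for $F_1(\cdot\mid\mathbf z)$, is consistent if and only if $\zeta_n$ is asymptotically standard normal*. By Pruss (1998), independence of no fixed order guarantees this.

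The correction in Theorem 4.4(iii) amounts to adding $n^{-1/2}(\eta_1-\zeta_n)\hat A_n$ to each resampled Breslow estimator. It leaves $\hat{\boldsymbol\beta}_n^*$ unchanged, because $\hat{\boldsymbol\beta}_n$ solves the score equation.

**Example 5.2** (Nelson–Aalen estimator). Consider i.i.d. independently right-censored data with absolutely continuous cumulative hazard $A$. Let $y(u)=\mathbb EY_1(u)$, suppose that $y(\tau)>0$, and fix $t$ with $A(t)>0$. Here $\mu_1=A$, and the asymptotic variance at $t$ is $\sigma^2=\int_0^tdA/y$. Since $y\le e^{-A}$,
$$\frac{A(t)^2}{\sigma^2}\le\frac{A(t)^2}{e^{A(t)}-1}\le\theta:=\max_{x>0}\frac{x^2}{e^x-1}=0.6476\ldots$$

Consider the interval $\hat A_n(t)\pm c_n^*/\sqrt n$, where $c_n^*$ is the conditional $(1-\alpha)$-quantile of $|W_n^*(t)|$. Along any subsequence on which $\zeta_n$ converges in law to some $\zeta$, Theorem 4.4(i) shows that $c_n^*$ converges in probability to the corresponding quantile of $|W^0(t)+\zeta A(t)|$. Shifting a centered normal distribution lowers the probability of every symmetric interval. This quantile is therefore at least $z_{1-\alpha/2}(\sigma^2-A(t)^2)^{1/2}$, with equality when $\zeta=0$. It follows that
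$$\liminf_{n\to\infty}\mathbb P\big(\sqrt n|\hat A_n(t)-A(t)|\le c_n^*\big)\ge2\Phi\big(z_{1-\alpha/2}\sqrt{1-\theta}\big)-1.$$
Hadamard multipliers attain this bound when there is no censoring before $t$ and $A(t)=1.5936\ldots$ is the maximizer above. For $\alpha=0.05$ the bound is $0.755$.

**Example 5.3** (Constant hazard). For the maximum likelihood estimator of a constant hazard $\beta_0$, the limiting score integrand is $1/\beta_0$. Hence $\mu_1^2/\operatorname{Var}W=\omega_1$, the probability of observing an event. Hadamard multipliers reproduce only the fraction $1-\omega_1$ of the variance, so the limiting coverage can be arbitrarily close to zero.

## 6 Discussion

Exchangeable data can compensate for most of the dependence among the multipliers. Under pairwise independence, what remains is their histogram in the setting of Section 3 and their sums in the setting of Section 4. In particular, balanced multipliers can be correct for regression coefficients while giving intervals for cumulative hazards that are too short.

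Exchangeability of the data is used throughout. It is lost if the file is sorted by event time, and a single random relabelling before resampling restores it. Our condition on the number of jumps is stronger than the finite mean required by DDG. We also claim no gain in Monte Carlo efficiency over independent multipliers.

We do not know whether the factor $q+1$ in Theorem 3.1 can be replaced by an absolute constant. In the underlying eigenvalue bound it cannot be replaced by one. If four individuals are split uniformly into two pairs, then $\kappa=1/3$, whereas the eigenvalue $\rho$ of Appendix A.1 equals $1/2$.

## Appendix A: Proofs

### A.1 Proofs for Section 3

Let $\Gamma_{\mathbf g}=\{\sigma:\mathbf g_\sigma=\mathbf g\}$ be the group of permutations within the blocks of $\mathbf g$. In any orthogonal representation of the symmetric group $\mathfrak S_n$, let $P_{\mathbf g}$ be the average over $\Gamma_{\mathbf g}$. This is the orthogonal projection onto the vectors fixed by $\Gamma_{\mathbf g}$.

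Write $\mathsf T_{ij}$ for the action of the transposition of $i$ and $j$, with $\mathsf T_{ii}=1$. The operators
$$\mathsf L=\sum_{i<j}(1-\mathsf T_{ij}),\qquad\mathsf L_i=\sum_j(1-\mathsf T_{ij})$$
are positive semidefinite, and $\sum_i\mathsf L_i=2\mathsf L$.

The irreducible representations $S^\lambda$ of $\mathfrak S_n$ are real. They are indexed by the partitions $\lambda_1\ge\dots\ge\lambda_r>0$ of $n$, and $r=1$ gives the trivial one. We use three classical facts (Diaconis, 1988, Chapters 3 and 7; Sagan, 2001, Chapter 2).

**(F1)** Let $\mathfrak S_n$ permute the factors of $(\mathbb R^r)^{\otimes n}$. Then $S^\lambda$ occurs in the span of those basis vectors $\mathbf e_{a_1}\otimes\dots\otimes\mathbf e_{a_n}$ in which each letter $a$ appears $\lambda_a$ times.

**(F2)** If $\#\mathbf g<r$, then $P_{\mathbf g}=0$ on $S^\lambda$. This follows from Young's rule and Frobenius reciprocity.

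**(F3)** The sum of all transpositions acts on $S^\lambda$ as the scalar $\sum_a\binom{\lambda_a}2-w$, where $w=\sum_a(a-1)\lambda_a$.

For a Borel set $V$, let $\mathbf M_V(\mathbf g)$ be the sum (1) restricted to the blocks whose value lies in $V$. Let $\kappa_V$ be the largest eigenvalue of $\mathbb E\,\mathbf M_V(\mathbf G)$, and put $\varepsilon_V=\max_i\mathbb P(G_i\notin V)$.

**Lemma A.1.** *If $\lambda$ has $r\ge2$ parts and $\psi\in S^\lambda$ is a unit vector, then*
$$\mathbb E\|P_{\mathbf G}\psi\|^2\le\min\{(r+1)\kappa_V+2\varepsilon_V,\ \mathbb P(\#\mathbf G\ge r)\}.$$

*Proof.* The second bound follows from (F2). For the first, realize $S^\lambda$ as in (F1). By (F3), $\mathsf L$ acts on $S^\lambda$ as the scalar $\ell=\sum_{a<c}\lambda_a\lambda_c+w>0$. Since the parts are nonincreasing, $\sum_{a:a<c}\lambda_a\ge(c-1)n/r$ for each $c$. Therefore
$$w\le r\ell/n.\tag{4}$$

*Step 1: a positive map.* Let $\mathsf E_i^{ac}$ act as $\mathbf e_a\mathbf e_c^\top$ on the $i$-th tensor factor. For $i\ne j$ we have $\mathsf T_{ij}=\sum_{a,c}\mathsf E_i^{ca}\mathsf E_j^{ac}$. The operators $\mathsf R_i=\sum_c(c-1)\mathsf E_i^{cc}$ are positive semidefinite, and $\sum_i\mathsf R_i$ acts on $S^\lambda$ as the scalar $w$. For a symmetric $n\times n$ matrix $\mathbf S$ define
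$$\mathcal K(\mathbf S)=\sum_{i,j}S_{ij}\mathsf T_{ij},\qquad\mathcal Q(\mathbf S)=\mathcal K(\mathbf S)+2\sum_iS_{ii}\mathsf R_i.$$

Given $\mathbf x\in\mathbb R^n$, put $\mathsf X^{ac}=\sum_ix_i\mathsf E_i^{ac}$. Then
$$(\mathsf X^{ac})^\top\mathsf X^{ac}=\sum_{i\ne j}x_ix_j\mathsf E_i^{ca}\mathsf E_j^{ac}+\sum_ix_i^2\mathsf E_i^{cc}.$$
The first sum is symmetric in $a$ and $c$. Summing these identities gives
$$\mathcal Q(\mathbf x^{\otimes2})=\sum_a(\mathsf X^{aa})^\top\mathsf X^{aa}+2\sum_{a<c}(\mathsf X^{ac})^\top\mathsf X^{ac}\succeq0.$$
Thus the linear map $\mathcal Q$ preserves the positive semidefinite order.

*Step 2: a majorant for the projection.* Fix $\mathbf g$ and let $I_0=\{i:g_i\notin V\}$. Split the blocks inside $I_0$ into singletons, and let $\mathbf A$ be the matrix that averages over the blocks of this finer partition. Then
$$\mathbf A-n^{-1}\mathbf 1\mathbf 1^\top=\mathbf H\mathbf A\mathbf H=\mathbf M_V(\mathbf g)+\sum_{i\in I_0}(\mathbf H\mathbf 1_{\{i\}})^{\otimes2}.\tag{5}$$

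Let $\chi\in S^\lambda$ be fixed by $\Gamma_{\mathbf g}$. Then $\mathsf T_{ij}\chi=\chi$ whenever $A_{ij}\ne0$, so $\mathcal K(\mathbf A)\chi=n\chi$. Also, $\mathcal K(n^{-1}\mathbf 1\mathbf 1^\top)=n-2\mathsf L/n$. Hence $\mathcal K(\mathbf H\mathbf A\mathbf H)\chi=(2\ell/n)\chi$. Direct expansion gives
$$\mathcal K\big((\mathbf H\mathbf 1_{\{i\}})^{\otimes2}\big)=\frac2n\mathsf L_i-\frac2{n^2}\mathsf L\preceq\frac2n\mathsf L_i.$$
Together with (5) and $\mathcal K(\mathbf M_V)\preceq\mathcal Q(\mathbf M_V)$, this shows that the operator
$$\mathsf Z_{\mathbf g}=\mathcal Q(\mathbf M_V(\mathbf g))+\frac2n\sum_{i\in I_0}\mathsf L_i$$
satisfies $\langle\chi,\mathsf Z_{\mathbf g}\chi\rangle\ge(2\ell/n)\|\chi\|^2$.

By Step 1, $\mathsf Z_{\mathbf g}\succeq0$. It commutes with $P_{\mathbf g}$, because $\mathbf M_V(\mathbf g)$ and $I_0$ are invariant under $\Gamma_{\mathbf g}$. Consequently,
$$\frac{2\ell}n\|P_{\mathbf g}\psi\|^2\le\langle P_{\mathbf g}\psi,\mathsf Z_{\mathbf g}P_{\mathbf g}\psi\rangle\le\langle\psi,\mathsf Z_{\mathbf g}\psi\rangle.\tag{6}$$

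*Step 3: averaging.* The matrix $\mathbb E\,\mathbf M_V(\mathbf G)$ annihilates $\mathbf 1$, so it is bounded by $\kappa_V\mathbf H$. By Step 1,
$$\mathbb E\langle\psi,\mathsf Z_{\mathbf G}\psi\rangle\le\kappa_V\langle\psi,\mathcal Q(\mathbf H)\psi\rangle+4\varepsilon_V\ell/n.$$
Since $\mathcal K(\mathbf H)=2\mathsf L/n$, inequality (4) gives
$$\langle\psi,\mathcal Q(\mathbf H)\psi\rangle=\frac{2\ell}n+2\Big(1-\frac1n\Big)w\le(r+1)\frac{2\ell}n.$$
Take expectations in (6) and divide by $2\ell/n$. ∎

**Proof of Theorem 3.1.** Let $\mathfrak S_n$ act by right translation on $L^2(\mathfrak S_n)$, taken with the uniform distribution. Let $\rho$ be the largest eigenvalue of $\mathbb EP_{\mathbf G}$ on the functions with mean zero. These functions form an orthogonal sum of nontrivial irreducible representations, each of which is preserved by $\mathbb EP_{\mathbf G}$. Apply Lemma A.1 with $V=\mathbb R$, using its first bound for $r\le q$ and its second for $r>q$. This yields
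$$\rho\le\max\{(q+1)\kappa,\ \mathbb P(\#\mathbf G>q)\}.$$
It remains to show that
$$\mathbb E(\mathbb E^*f-\mathbb E^\circ f)^2\le\rho\,\mathbb E\operatorname{Var}^\circ f.\tag{7}$$

Fix a data set $\mathbf o$ for which the second moments below are finite, as they are almost surely. Put
$$\phi_{\mathbf g}(\sigma)=f(\mathbf o_\sigma,\mathbf g)-\mathbb Ef(\mathbf o_\pi,\mathbf g),\qquad\Delta=\mathbb E\phi_{\mathbf G}.$$
Symmetry of $f$ has three consequences. First, $P_{\mathbf g}\phi_{\mathbf g}=\phi_{\mathbf g}$. Second, $\Delta(\sigma)$ is the value of $\mathbb E^*f-\mathbb E^\circ f$ at the data set $\mathbf o_\sigma$. Third, $\mathbb E\|\phi_{\mathbf G}\|^2$ is at most the value of $\operatorname{Var}^\circ f$ at $\mathbf o$, by the law of total variance.

The function $\Delta$ has mean zero, so the Cauchy–Schwarz inequality gives
$$\|\Delta\|^2=\mathbb E\langle P_{\mathbf G}\Delta,\phi_{\mathbf G}\rangle\le\sqrt\rho\,\|\Delta\|\,(\operatorname{Var}^\circ f)^{1/2}.$$
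Thus $\|\Delta\|^2\le\rho\operatorname{Var}^\circ f$. Integrating over $\mathbf o$ and using exchangeability proves (7). ∎

**Proof of Corollary 3.2.** Sufficiency follows from Theorem 3.1, because $\mathbb E\operatorname{Var}^\circ f\le\mathbb Ef^2$.

For necessity, let $\mathbf O$ be a standard normal vector and put $f_n=\mathbf O^\top\mathbf M(\mathbf G)\mathbf O$. Given $\mathbf G$, this statistic is chi-squared with $\#\mathbf G-1$ degrees of freedom, so $\mathbb Ef_n^2\le q^2-1$. Permutation invariance and comparison of traces give $\mathbb E\,\mathbf M(\mathbf G_\pi)=c_n\mathbf H$, where $0\le c_n\le(q-1)/(n-1)$. Therefore $\mathbb E^*f_n-\mathbb E^\circ f_n=\mathbf O^\top\mathbf S\mathbf O$, where $\mathbf S=\mathbb E\,\mathbf M(\mathbf G)-c_n\mathbf H$ has trace zero. The second moment of this difference is $2\operatorname{tr}\mathbf S^2\ge2(\kappa-c_n)^2$. ∎

**Proof of Theorem 3.4.** Let $\mathbf x$ be a centered unit vector. For an atom $v$ put $p=\nu\{v\}$, $n_v=\sum_i1\{G_i=v\}$ and $S_v=\sum_ix_i1\{G_i=v\}$. Pairwise independence gives $\mathbb ES_v^2=p(1-p)$ and $\operatorname{Var}n_v=np(1-p)$. Moreover, $S_v^2/n_v\le1$, with the convention $0/0=0$. Splitting according to whether $n_v\ge np/2$ and using Chebyshev's inequality, we obtain
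$$\mathbb E\frac{S_v^2}{n_v}\le\frac{2(1-p)}n+\frac{4(1-p)}{np}\le\frac4{np}.$$
Hence, for every finite set $V$ of atoms,
$$\kappa_V\le\frac4n\sum_{v\in V}\nu\{v\}^{-1}.\tag{8}$$
Part (i) follows from (8) and Theorem 3.1.

For (ii), Lemma A.1 and Markov's inequality give
$$\rho\le2\varepsilon_V+\sup_r\min\{2r\kappa_V,\ \mathbb E(\#\mathbf G)/r\}\le2\varepsilon_V+\big(2\kappa_V\,\mathbb E(\#\mathbf G)\big)^{1/2}.$$
By the union bound and dominated convergence, $n^{-1}\mathbb E(\#\mathbf G)\le\sum_v\min\{n^{-1},\nu\{v\}\}\to0$. Together with (8), this bounds $\rho$ by a quantity that depends only on $n$, $\nu$ and $V$ and tends to $2(1-\nu(V))$. Let $\delta_n$ be its infimum over finite sets $V$ of atoms. Then $\delta_n\to0$, and (7) gives (2).

For (iii), write $\nu=c\nu_1+(1-c)\nu_0$ with $c>0$, where $\nu_1$ has a continuous distribution function $F$ and $\nu_0$ is discrete. Let $U_2,\dots,U_n$ be independent uniform variables on $[0,1)$, and put $U_1=U_2+U_3$ modulo one. Independently for each $i$, let $G_i=F^{-1}(U_i)$ with probability $c$, and otherwise draw $G_i$ afresh from $\nu_0$. These multipliers are pairwise independent with marginal distribution $\nu$.

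Call $i$ *marked* if there are two other indices $j\ne l$ such that none of $G_i,G_j,G_l$ is an atom of $\nu$ and $F(G_i)=F(G_j)+F(G_l)$ modulo one. Any nontrivial integer relation among $U_2,\dots,U_n$ has probability zero. Almost surely, therefore, only index 1 can be marked, and it is marked with probability $c^3$.

Let the $O_i$ be i.i.d. Bernoulli$(1/2)$, and let $f_n$ indicate that some marked index $i$ has $O_i=1$. Then $f_n$ is symmetric, $\mathbb E^*f_n=c^3O_1$ and $\mathbb E^\circ f_n=c^3\bar O$. The absolute difference tends to $c^3/2$. ∎

**Proof of Corollary 3.5.** Both $\mathbf G_\pi$ and an i.i.d. sample arise by randomly permuting their order statistics. Hence $|\mathbb E^\circ f_n-\mathbb E^{\rm ind}f_n|$ is bounded by the distance in (b), and Theorem 3.4(ii) shows that (b) implies (a). For the converse, let $f_n$ be the indicator of a set of order statistics at which the total variation distance is attained. ∎

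### A.2 Proofs for Section 4

We repeatedly use the weak law of large numbers for arrays whose rows are pairwise independent with one fixed integrable distribution. It follows from truncation and Chebyshev's inequality.

Write $\|\mathbf x\|_\infty=\sup_t\|\mathbf x(t)\|$ and $\|\mathbf x\|_*=(\mathbb E\|\mathbf x\|_\infty^2)^{1/2}$. The following rearrangement inequality, of a kind that goes back to Garsia (1964), takes the place of the martingale property.

**Lemma A.2.** *Let $(T_i,\mathbf a_i)$, $i=1,\dots,n$, be exchangeable and independent of $G_1,\dots,G_n$. Suppose that $\mathbb EG_iG_l=1\{i=l\}$. Then*
$$\Big\|\sum_iG_i\mathbf a_i1\{T_i\le\cdot\}\Big\|_*\le8\Big(\mathbb E\sum_i\|\mathbf a_i\|^2\Big)^{1/2}.$$

*Proof.* Shuffling the multipliers does not change the left-hand side, so we may assume that they are exchangeable. Condition on the pairs $(T_i,\mathbf a_i)$ and sort them by $T_i$. It then suffices to bound the largest partial sum of the $G_i\mathbf a_i$ for fixed $\mathbf a_i$. Put $a^2=\sum_i\|\mathbf a_i\|^2$.

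Given $\sum_lG_l$ and $G_1,\dots,G_{i-1}$, the conditional expectation of $G_i$ is $\bar G_i=(n-i+1)^{-1}\sum_{l\ge i}G_l$. By Doob's inequality, the largest partial sum of the $(G_i-\bar G_i)\mathbf a_i$ has $L^2$-norm at most $2a$. For $i\le\lceil n/2\rceil$ we have $\mathbb E\bar G_i^2\le2/n$, so $\sum_{i\le\lceil n/2\rceil}|\bar G_i|\|\mathbf a_i\|$ has $L^2$-norm at most $\sqrt2a$.

The first $\lceil n/2\rceil$ partial sums thus contribute at most $(2+\sqrt2)a$. Each later one is the total, which has $L^2$-norm $a$, minus a partial sum of fewer than $n/2$ terms taken in reverse order. The claim follows from $1+2(2+\sqrt2)<8$. ∎

**Proof of Lemma 4.3.** The average $n^{-1}\sum_{i,j}(1+G_{ij}^2)1\{T_{ij}\le\tau\}$ has expectation $2\mathbb EN_1(\tau)<\infty$. Replacing the integrands by their limits therefore changes both expressions by $o_p(1)$. The second assertion now follows from the weak law.

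In the first expression, the part containing the $G_{ij}$ is uniformly $O_p(n^{-1/2}\sum_j\sqrt{\omega_j})$, by Lemma A.2 applied for each $j$. Every coordinate of the remaining part is a difference of averages of i.i.d. nondecreasing processes with continuous means. Its pointwise convergence is therefore uniform. ∎

**Proof of Theorem 4.4.** When studying $\mathbf D_n^*$ we may rescale so that $\|\tilde{\mathbf h}_i(t)\|\le1$. Put
$$\boldsymbol\xi_{ij}(t)=\tilde{\mathbf h}_i(T_{ij})1\{T_{ij}\le t\},\qquad\mathbf U_{nj}=\frac1{\sqrt n}\sum_iG_{ij}(\boldsymbol\xi_{ij}-\mathbf m_j).$$

*Step 1: linearization.* For $\epsilon>0$, let $E_n$ be the event that $\|\hat{\mathbf h}_{n,i}-\tilde{\mathbf h}_i\|\le\epsilon$ at every jump of every $N_i$. This event is invariant under permutations of the individuals, and $\mathbb P(E_n)\to1$. By Lemma A.2, applied for each $j$,
$$\Big\|1_{E_n}\Big(\mathbf D_n^*-n^{-1/2}\sum_{i,j}G_{ij}\boldsymbol\xi_{ij}\Big)\Big\|_*\le8\epsilon\sum_j\sqrt{\omega_j}.$$
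Hence, uniformly on $\mathcal T$,
$$\mathbf D_n^*=\sum_j(\mathbf U_{nj}+\zeta_{nj}\mathbf m_j)+o_p(1).\tag{9}$$
Since $\mathbb E\zeta_{nj}^2=1$ and $\|\mathbf m_j\|_\infty\le\omega_j$, the same lemma gives
$$\|\zeta_{nj}\mathbf m_j\|_*\le\omega_j,\qquad\|\mathbf U_{nj}\|_*\le9\sqrt{\omega_j}.\tag{10}$$

*Step 2: conditioning on the multipliers.* Let $(G'_{ij})$ be an independent copy of the multiplier array. A prime marks quantities computed from this copy and the same data. For all $j$ and $l$, in probability,
$$\frac1n\sum_iG_{ij}G_{il}\to1\{j=l\},\qquad\frac1n\sum_iG_{ij}G'_{il}\to0,\qquad\frac{\max_i|G_{ij}|}{\sqrt n}\to0.\tag{11}$$
The first two limits follow from the weak law. The third follows from the union bound and the finite variance. Every subsequence has a further subsequence along which these limits, and their primed versions, hold almost surely. Fix multiplier values for which they hold, and fix $J$.

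The processes $(\mathbf U_{nj},\mathbf U'_{nj})_{j\le J}$ are now sums of independent, centered and uniformly small terms. By (11) and Lindeberg's theorem, their finite-dimensional distributions converge to those of $2J$ independent centered Gaussian processes $(\mathbf U_j,\mathbf U_j')_{j\le J}$. Both $\mathbf U_j$ and $\mathbf U_j'$ have the covariance function of $\boldsymbol\xi_{1j}$. The function $F_j(t)=\mathbb P(T_{1j}\le t)$ is continuous, and $\mathbb E\|\mathbf U_j(t)-\mathbf U_j(s)\|^2\le|F_j(t)-F_j(s)|$. Hence these Gaussian processes have continuous versions.

For tightness, fix a coordinate of $\mathbf U_{nj}$ and two adjacent intervals with $F_j$-masses $p_1$ and $p_2$. Let $\alpha_i$ and $\gamma_i$ be the increments of the $i$-th summand over these intervals, and put $a_i=G_{ij}/\sqrt n$. Then $\mathbb E\alpha_i^2\le a_i^2p_1$ and $\mathbb E\gamma_i^2\le a_i^2p_2$. Since $T_{ij}$ lies in at most one of the intervals,
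$$\mathbb E\alpha_i^2\gamma_i^2\le a_i^4(4p_1p_2^2+4p_1^2p_2+p_1^2p_2^2)\le9a_i^4p_1p_2.$$
Independence and the Cauchy–Schwarz inequality now give
$$\mathbb E\Big[\Big(\sum_i\alpha_i\Big)^2\Big(\sum_i\gamma_i\Big)^2\Big]\le12\Big(\sum_ia_i^2\Big)^2p_1p_2.$$
As $\sum_ia_i^2\to1$, this is the moment condition of Billingsley (1999, Theorem 13.5). Thus, given both multiplier arrays, $(\mathbf U_{nj},\mathbf U'_{nj})_{j\le J}$ converges weakly in probability to $(\mathbf U_j,\mathbf U_j')_{j\le J}$.

*Step 3: conditioning on the data.* The sequence $\boldsymbol\zeta_n=(\zeta_{nj})_j$ is tight in $\mathbb R^{\mathbb N}$. Consider a subsequence along which it converges in law to some $\boldsymbol\zeta$. The conditional limit in Step 2 does not depend on the multipliers. Hence the processes there converge jointly with $\boldsymbol\zeta_n$ and $\boldsymbol\zeta_n'$, and all the limits are independent.

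By Fatou's lemma, the bounds (10) also hold for the limits. So the series $\mathbf U=\sum_j\mathbf U_j$ and $\sum_j\zeta_j\mathbf m_j$ converge uniformly, almost surely. By (10), the terms with $j>J$ in (9) are negligible as $J\to\infty$, uniformly in $n$. With Assumption 4.2 we conclude that $(\mathbf W_n^*,\mathbf W_n^{*\prime})$ converges in law to two independent copies of
$$\mathbf W_\infty=\mathbf W^0+\sum_j\zeta_j\boldsymbol\mu_j,\qquad\mathbf W^0=\Psi(\mathbf U).$$

Let $\varphi$ be bounded and continuous. The mean of $\mathbb E(\varphi(\mathbf W_n^*)\mid\mathbf O)$ tends to $\mathbb E\varphi(\mathbf W_\infty)$. Its second moment equals $\mathbb E\,\varphi(\mathbf W_n^*)\varphi(\mathbf W_n^{*\prime})$ and tends to $(\mathbb E\varphi(\mathbf W_\infty))^2$. It therefore converges in probability to $\mathbb E\varphi(\mathbf W_\infty)$. Using a countable convergence-determining class of such $\varphi$, we obtain $d[\mathcal L(\mathbf W_n^*\mid\mathbf O),\mathcal L(\mathbf W_\infty)]\to0$ in probability.

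Along the same subsequence, $\mathbf W^0+\sum_j\zeta_{nj}\boldsymbol\mu_j$ also converges in law to $\mathbf W_\infty$. Every subsequence contains one of this kind, which proves the convergence in (i).

*Step 4: consistency.* The Gaussian process $\mathbf U+\sum_j\eta_j\mathbf m_j$ has covariance function
$$\sum_j\mathbb E\,\boldsymbol\xi_{1j}(s)\boldsymbol\xi_{1j}(t)^\top=\mathbb E\int_0^{s\wedge t}\tilde{\mathbf h}_1^{\otimes2}\,dN_1.$$
It therefore has the law of $\mathbf D$, and $\mathbf W^0+\sum_j\eta_j\boldsymbol\mu_j$ has the law of $\mathbf W$. This gives the covariance function stated in (i).

By Step 3, the bootstrap is consistent exactly when $\mathbf W_\infty$ has this law for every subsequential limit $\boldsymbol\zeta$. The finite-dimensional characteristic functions of $\mathbf W^0$ have no zeros and can be cancelled. The condition is thus that $\sum_j\zeta_j\boldsymbol\mu_j$ always has the law of $\sum_j\eta_j\boldsymbol\mu_j$. This proves (ii).

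*Step 5: the correction.* The replacement in (iii) adds $\sum_j(\eta_j-\zeta_{nj})\hat{\mathbf m}_{nj}$ to $\mathbf D_n^*$, where $\hat{\mathbf m}_{nj}(t)=n^{-1}\sum_i\hat{\mathbf h}_{n,i}(T_{ij})1\{T_{ij}\le t\}$.

We claim that $\sum_j\|\hat{\mathbf m}_{nj}-\mathbf m_j\|_\infty=o_p(1)$. Replacing $\hat{\mathbf h}_{n,i}$ by $\tilde{\mathbf h}_i$ changes this sum by $o_p(1)\,n^{-1}\sum_iN_i(\tau)$. After that replacement, each term tends to zero as in the proof of Lemma 4.3, and the terms with $j>J$ have total expectation at most $2\sum_{j>J}\omega_j$. This proves the claim.

The variables $\eta_j-\zeta_{nj}$ are independent of the data and have first absolute moments at most 2. Hence the corrected process satisfies (9) with $\eta_j$ in place of $\zeta_{nj}$. Steps 3 and 4 then prove (iii). ∎
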